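# Multi-message Authentication over Noisy Channels without Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconditionally secure authentication of an infinite stream of messages with a finite key. The setting is a finite memoryless wiretap channel with arbitrarily correlated noise, together with an unauthenticated public channel. The adversary may replace any packet, but must do so before the next one is sent. Security is required up to the receiver's first rejection.

Earlier reusable-key protocols in this setting hide a tag with a secure channel code. We show that secrecy is not needed. On an explicit ternary channel, no secret bit can be generated even with unlimited authenticated discussion, and yet a one-way protocol authenticates forever.

We also characterize all channels that allow such authentication. It is possible if and only if the adversary cannot simulate the receiver's output and, for some input distribution on blocks, cannot simulate the sender's input. This criterion is multi-letter, and feedback does not change it. For protocols that keep no state except the key and a counter, the answer is different. With interaction allowed, they exist if and only if the output cannot be simulated and secret key agreement is possible.

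## I. Introduction

Confidentiality and authenticity are different goals, but against a computationally unbounded adversary they are usually obtained from the same resource. Over a noiseless channel, every authenticated message uses up part of a secret key [2], [3]. Over a noisy channel, Lai, El Gamal and Poor [4] protect the key with a wiretap code and reuse it. Chen et al. [1] develop this into a reduction from multi-message authentication to secure channel coding. They authenticate polynomially many messages whenever the secrecy capacity is positive.

This leaves the converse question open. Suppose that the adversary Oscar can give the receiver Bob any sequence he likes. If the sender Alice can still authenticate without ever exhausting her key, must the channel be able to produce secrecy?

We show that the answer is yes when the same key is simply reused, and no when the parties may remember earlier packets. In the model of Section IV, the contributions are as follows.

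- **Authentication is strictly easier than key agreement** (Theorem 5). There is a channel with ternary input and main output whose secret-key capacity is zero, and over which a finite key authenticates an infinite stream. The protocol is secure even if Oscar overwrites individual symbols after hearing the whole packet.

- **A criterion for every finite wiretap channel** (Theorem 2). An infinite stream can be authenticated exactly when the channel is neither output-simulatable nor input-simulatable (Definition 1). One-way communication then suffices. For $L$-bit messages and total error $\varepsilon$, the key has $2\log(1/\varepsilon)+O(\log\log(L/\varepsilon))$ bits, and the $j$th message takes $O(\log(jL/\varepsilon))$ uses of the noisy channel.

- **Reusing a fixed key requires key agreement** (Theorem 3). An interactive protocol whose only state is the key and the slot number exists exactly when the channel is not output-simulatable and permits key agreement. Otherwise the key length of such a protocol must grow linearly with the number of messages.

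- **An exact threshold** (Theorem 4). Suppose Oscar sees both ends of each channel use, except that he misses it with probability $p$. Then an infinite stream can be authenticated if and only if $p>\sum_y\min_xW_1(y|x)$, where $W_1$ is the main channel.

Section II reviews related work. Sections III and IV give the preliminaries and the model. Section V presents an authentication framework and two general attacks, and Section VI proves the framework secure. Section VII proves the two characterizations. Section VIII gives the threshold and the separation, and Section IX concludes.

## II. Related Work

### A. Secure Transmission and Key Agreement

Wyner [7] and Csiszár and Körner [8] determined the secrecy capacity of the wiretap channel. Maurer [9] and Ahlswede and Csiszár [10] showed that authenticated public discussion enlarges the class of useful channels. Gohari, Günlü and Kramer [13] characterized the sources with positive key rate. Lemma 4 below is a form of their criterion, proved with their swapping protocol.

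Pauwels, Gisin and Renner [14] recently proved that bound information exists: a source can have positive intrinsic information and zero key rate. Our example is a source of this kind, and that phenomenon is not claimed as new. Our zero-key proof follows the method of [12], [13], which compares Oscar with an auxiliary observer. The new point is that such a channel can support unlimited authentication.

### B. Message Authentication

The protocols of [1], [4], [5] send the key or the tag under a wiretap code, and require positive secrecy capacity. The trade-off between message rate, forgery exponent and key consumption is studied in [6]. Keyless authentication is possible when Oscar's control of Bob's input is physically limited [17], [18]. Here he can dictate that input entirely.

Maurer and Wolf [15] introduced simulatability, and authenticated messages by revealing a message-dependent subset of source symbols. Their source cannot be tampered with, whereas ours travels through a channel that Oscar controls. Renner and Wolf [16] studied what interaction gives when only one direction is authentic, an idea used in Theorem 3. Degradedness is also the threshold for computationally secure wiretap coding [19].

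Our framework combines the subset method of [15] with signature chaining [20], delayed disclosure [21] and universal hashing [24]. Impersonation by sampling from a posterior, as in Proposition 2, appears in [3], [22], [23].

## III. Preliminaries

**Notations.** All alphabets are finite, and $\log$ is binary. Total variation distance is written $\mathrm{TV}$. For $u\in\mathbb R^N$ and $S\subseteq[N]$, let $\bar u_S$ be the mean of $u$ over $S$, and let $\bar u=\bar u_{[N]}$. We often use Hoeffding's inequality: the mean of $s$ independent $[0,1]$-valued variables exceeds its expectation by $\kappa$ or more with probability at most $e^{-2\kappa^2s}$. The same bound holds for the lower tail.

### A. Universal Hash Functions

Split an $L$-bit string $m$ into elements $m_1,m_2,\ldots$ of $GF(2^b)$, and put
$$h_\lambda(m)=\sum_{i\ge1}m_i\lambda^i,\qquad \psi_{(\lambda,\lambda')}(m)=h_\lambda(m)+\lambda',$$
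where $\lambda,\lambda'$ are independent and uniform in the field. For $m\ne m'$ and any $\Delta$, counting roots gives
$$\Pr[h_\lambda(m)-h_\lambda(m')=\Delta]\le L2^{-b}.\tag{1}$$
The tag $\psi(m)$ is uniform and independent of $\lambda$. So $\psi$ is a one-time authentication code with forgery probability at most $L2^{-b}$.

### B. Wiretap Channels

A wiretap channel is a memoryless channel $W(y,z|x)$ from Alice to Bob and Oscar. Its marginals are $W_1(y|x)$ and $W_2(z|x)$. The two outputs need not be independent given the input.

**Definition 1.** $W$ is *output-simulatable* if $W_1$ is a degraded version of $W_2$. That is, $W_1(y|x)=\sum_zW_2(z|x)Q(y|z)$ for some channel $Q$.

$W$ is *input-simulatable* if, for every $n$ and every distribution $\alpha$ on $\mathcal X^n$, there is a channel $Q:\mathcal Z^n\to\mathcal X^n$ with
$$\sum_{x,z}\alpha(x)W^n(y,z|x)Q(x'|z)=\alpha(x')W_1^n(y|x')\quad\text{for all }x',y.\tag{2}$$

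Equation (2) says that Oscar can produce a word having the same joint law with Bob's output as the true input has. The next lemma turns non-simulatability into a test, as in [15].

**Lemma 1.** Suppose that no channel turns $Z$ into a variable $V'$ such that $(U,V')$ has the law of $(U,V)$. For every $\eta>0$ there are an integer $s$ and a test, for $s$ independent copies of $(U,V,Z)$, with two properties:

- It accepts $(U^s,V^s)$ with probability at least $1-\eta$.
- It accepts $(U^s,\tilde V^s)$ with probability at most $\eta$ whenever $\tilde V^s$ is computed from $Z^s$ and independent randomness.

*Proof.* The attainable laws of $(U,V')$ form a compact convex set that misses $P_{UV}$. By separation, there are $\gamma>0$ and a $[0,1]$-valued function $\phi$ such that $a(z)=\max_vE[\phi(U,v)|Z=z]$ has mean at most $E\phi(U,V)-3\gamma$. Accept when the empirical mean of $\phi$ is at least $E\phi(U,V)-\gamma$.

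If $\tilde V^s$ is accepted, then either the mean of the $a(Z_i)$ exceeds its expectation by $\gamma$, or the mean of the $\phi(U_i,\tilde V_i)$ exceeds that of the $a(Z_i)$ by $\gamma$. Given $Z^s$ and $\tilde V^s$, the terms $\phi(U_i,\tilde V_i)$ are independent with means at most $a(Z_i)$. Hoeffding's inequality gives both properties. ∎

## IV. System Model

### A. Authentication Model

Alice and Bob share a key $K$ from a finite set $\mathcal K$ and have private randomness. In slot $j=1,2,\ldots$, Alice receives a message $m_j\in\{0,1\}^L$.

Each slot has a prescribed finite sequence of rounds. In a round, either Alice sends a packet or Bob sends a public string. A packet consists of a public string and a block of inputs to $W$. All lengths are prescribed and may depend on $j$. At the end of the slot, Bob outputs a message or the rejection symbol $\perp$.

A protocol is *one-way* if Bob never sends. It is *fixed-key* if each party's behaviour in slot $j$ depends only on $K$, $j$, fresh randomness, and what that party receives in slot $j$. The protocols of [1], [4], [5] have both properties.

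### B. Adversary Model

Oscar chooses each $m_j$ adaptively. He sees his channel outputs, all public strings and all of Bob's outputs. After observing a round, he may change its public string. He may also either let Bob's block through or replace the whole block with any sequence. Each round is delivered before the next begins, as in the slot-by-slot attacks of [1, Sec. V].

This is the adversary throughout, unless stated otherwise. A *symbolwise* adversary is stronger: after observing a packet, he may replace any subset of its symbols. An execution is *undisturbed* if Oscar only listens.

### C. Security Definition

**Definition 2.** A protocol for $t\le\infty$ slots is a *$(\delta,\varepsilon)$-protocol* if the following hold.

1. **Completeness.** For every message sequence, an undisturbed execution delivers all messages correctly with probability at least $1-\delta$.
2. **Authentication.** For every Oscar, the probability that Bob outputs a wrong message before he has ever output $\perp$ is at most $\varepsilon$.

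Both errors refer to the whole stream. A rejection is treated as an alarm, and recovery after it is not required.

**Definition 3.** Consider a finite protocol without a key, in which Alice and Bob output $S_A,S_B\in\{0,1\}^b$. Let $O$ be Oscar's view of an undisturbed execution, and let $U$ be an independent uniform string. The *error* of the protocol is $\mathrm{TV}((S_A,S_B,O),(U,U,O))$. The channel *permits key agreement* if arbitrarily small error is attainable for every $b$.

## V. Authentication of Multiple Messages

### A. Authentication Framework

Alice's random inputs will serve as a one-time signing key, and Bob's outputs as its verification key. Oscar could learn a verification key by replacing it. We therefore need two scores: one that drops when he replaces an output, and one that drops when he imitates an input without replacing the output.

Fix $n$ and a distribution $\alpha$ on $\mathcal X^n$. A *unit* is a triple $(X,Y,Z)$ obtained by sending $X\sim\alpha$ through $W^n$. An *action* $a$ is either the identity or a constant map on $\mathcal Y^n$, and Bob receives $a(Y)$. For $f,g:\mathcal X^n\times\mathcal Y^n\to[0,1]$, put $\mu_f=Ef(X,Y)$, $\mu_g=Eg(X,Y)$, and
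$$u(z,a)=E[f(X,a(Y))|Z=z],\qquad v(z,a)=\max_{x'}E[g(x',a(Y))|Z=z].$$

**Definition 4.** The tuple $(n,\alpha,f,g)$ is a *certificate* if, for some $\gamma>0$,
$$E\max_a\{u(Z,a)+v(Z,a)\}\le\mu_f+\mu_g-\gamma.\tag{3}$$

Given a certificate, set $\kappa=\gamma/9$, $q=\lceil3/\kappa\rceil$ and $\rho=q^{-3}$. Choose a multiple $q'$ of $q^2$ with $\lceil n\log|\mathcal X|\rceil/q'\le\rho/16$.

A *batch* consists of $N$ independent units, where $q'$ divides $N$. A *profile* is a pair of vectors $u=(u(z_i,a_i))_{i\le N}$ and $v=(v(z_i,a_i))_{i\le N}$. There are at most $C^N$ profiles, for a constant $C$.

The positions used for testing and signing must be unpredictable, but must have a short description. We obtain them by the elimination technique of [25].

**Lemma 2.** There are constants $\sigma\in(0,\rho/16]$ and $b_0$ with the following property. For all large $N$ there are sets $T_r,S_{r,w}\subseteq[N]$ of sizes $N/q'$ and $N/q$, indexed by seeds $r\in\{0,1\}^{\lfloor\sigma N\rfloor}$ and words $w\in\{0,1\}^{\lfloor\rho N\rfloor}$. For every profile, all but at most $b_0$ seeds satisfy
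$$\bar u_{T_r}\le\bar u+\kappa,\qquad \bar v_{S_{r,w}}\le\bar v+\kappa,\qquad |S_{r,w}\cap S_{r,w'}|\le 2N/q^2\tag{4}$$
for all $w\ne w'$.

*Proof.* Choose all the sets independently. For $T_r$, take one uniform element from each consecutive group of $q'$ positions. For $S_{r,w}$, do the same with groups of $q$.

Fix a profile and a seed. By Hoeffding's inequality, the first condition fails with probability at most $e^{-2\kappa^2N/q'}$. There are at most $2^{2\rho N}$ other conditions, and each fails with probability at most $e^{-2\rho N}$. So the seed fails with probability at most $2^{-2\sigma N}$, for a small enough $\sigma$ and all large $N$.

The probability that at least $b_0$ seeds fail is then at most $2^{-\sigma Nb_0}$. Take $b_0>(\log C)/\sigma$ and sum over the profiles. ∎

For a large constant $A$, let
$$N_j=q'\lceil A\log((j+1)L/\varepsilon)\rceil,\qquad b_j=\lfloor\rho N_j/8\rfloor .$$
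Batch $j$ has size $N_j$ and uses the sets of Lemma 2 for that size.

**Protocol 1 (slot $j$).**

1. In the first round, Alice sends $m_j$ publicly and a fresh batch $j$ over $W$.
2. She draws a uniform seed $r_j$ and a uniform $\lambda_j\in GF(2^{b_j})$, and forms the *record*
$$w_j=\big(r_j,\ \text{her inputs on }T_{r_j}\text{ in batch }j,\ \lambda_j,\ h_{\lambda_j}(m_j)\big).$$
In the second round she sends $w_j$ and its signature publicly. For $j=1$ the signature is $\psi_K(w_1)$. For $j\ge2$ it is the list of her inputs on $S_{r_{j-1},w_j}$ in batch $j-1$.
3. Bob makes three checks, using the values he has received.
   - *Signature.* For $j=1$ he verifies the tag. For $j\ge2$, the mean $g$-score of the signature against his outputs in batch $j-1$ must be at least $\mu_g-\kappa$.
   - *New batch.* The mean $f$-score of the inputs in the record against his outputs in batch $j$ must be at least $\mu_f-\kappa$.
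   - *Message.* The received message must have the hash value stated in the record.

   If all three pass, he outputs the message. Otherwise he outputs $\perp$, in this and every later slot.

For $j\ge2$ we have $N_j\le2N_{j-1}$. The record therefore has at most $3\rho N_j/8\le\rho N_{j-1}$ bits. Padded with zeros, it is a word that batch $j-1$ can sign.

### B. Analysis of Attacks

The two attacks in this subsection apply to arbitrary protocols. They rest on the usual product form of an execution.

**Lemma 3.** Fix the messages. Let $P_{kk'}$ be the law of an undisturbed execution in which Alice uses key $k$ and Bob uses key $k'$. Consider a fixed point in the schedule, after $n$ channel uses. Let $\tau$ consist of the public strings and Bob's slot outputs so far. Then
$$P_{kk'}(x,y,z,\tau)=\alpha_k(x,\tau)\,\beta_{k'}(y,\tau)\,W^n(y,z|x)\tag{5}$$
for nonnegative functions $\alpha_k,\beta_{k'}$. Given $(x,y,z,\tau)$, the two parties' private coins are independent. Their laws are determined by $(k,x,\tau)$ and $(k',y,\tau)$, respectively.

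*Proof.* For fixed coins, the probability is $W^n(y,z|x)$ times two indicators. One says that $(x,\tau)$ is consistent with Alice's program. The other says that $(y,\tau)$ is consistent with Bob's. Average each indicator over the corresponding coins. ∎

In particular, anyone who knows $(k,x,\tau)$ can continue the execution in Alice's place.

Suppose that $W$ is output-simulatable. Oscar can then replace every block by his own simulation, without changing the joint law of Alice's and Bob's views. In effect, he listens to a channel $\widetilde W$ that has the same $W_1$ and whose output $Z$ includes $Y$. Every attack over $\widetilde W$ is thus an attack over $W$.

**Proposition 1.** If $W$ is input-simulatable or output-simulatable, every $(\delta,\varepsilon)$-protocol for $t$ slots satisfies
$$\delta+\varepsilon\ge1-|\mathcal K|/t.$$

*Proof.* The channel $\widetilde W$ is input-simulatable, because Oscar can sample the input from its posterior given Bob's output. So we may assume (2). We may also assume that $t$ is finite.

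Fix a message $m$ and a slot $j\le t$. Oscar requests $m$ in the first $j-1$ slots and listens, obtaining $(z,\tau)$. He sets $\alpha(x)=\sum_k\alpha_k(x,\tau)$ and takes $Q$ from (2), which is unaffected by normalizing $\alpha$. He draws $x'\sim Q(\cdot|z)$. He then draws $k'$ with probability $\alpha_{k'}(x',\tau)/\alpha(x')$.

In slot $j$ he gives Alice a different message and cuts her off. He continues in her place from $(k',x',\tau)$ with message $m$, simulating $W_1$ himself.

Since $\alpha_k(\cdot,\tau)\le\alpha$, equation (2) shows that $\alpha(x')>0$ almost surely. It also gives
$$
\begin{aligned}
\Pr[K=k,\tau,y,k',x']&=P_K(k)\beta_k(y,\tau)\frac{\alpha_{k'}(x',\tau)}{\alpha(x')}\sum_{x,z}\alpha_k(x,\tau)W^n(y,z|x)Q(x'|z)\\
&\le P_K(k)\,\beta_k(y,\tau)\,\alpha_{k'}(x',\tau)\,W_1^n(y|x')\\
&=P_K(k)\,P_{k'k}(x',y,\tau).
\end{aligned}
$$
Given these data, Bob's slot $j$ proceeds exactly as under $P_{k'k}$, by Lemma 3.

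Let $F_j$ be the event that Bob's first output other than $m$ occurs in slot $j$. Under the attack on slot $j$,
$$\Pr[F_j]\le\sum_{k,k'}P_K(k)P_{k'k}(F_j).$$
For each pair $(k',k)$, the events $F_1,\ldots,F_t$ are disjoint. The right-hand sides therefore sum over $j$ to at most $|\mathcal K|$, and one of them is at most $|\mathcal K|/t$.

For that $j$, Bob outputs $m$ in all of the first $j$ slots with probability at least $1-\delta-|\mathcal K|/t$. The last of these outputs is a forgery. ∎

The second attack needs a criterion for key agreement. For nonnegative functions $\alpha$ on $\mathcal X^n$ and $\beta$ on $\mathcal Y^n$, write
$$[\alpha,\beta]_z=\sum_{x,y}\alpha(x)\beta(y)W^n(y,z|x),\qquad[\alpha,\beta]=\sum_z[\alpha,\beta]_z .$$
Consider the inequality
$$\sum_z\sqrt{[\alpha_0,\beta_0]_z[\alpha_1,\beta_1]_z}\le\sqrt{[\alpha_0,\beta_1][\alpha_1,\beta_0]}.\tag{6}$$

**Lemma 4** (cf. [13]).

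(a) If (6) holds for all $n$ and all nonnegative functions, every protocol for one secret bit has error at least $1/3$.

(b) Otherwise $W$ permits key agreement at a positive rate. It does so with protocols that use $W$ only for one initial block of independent uniform inputs.

*Proof.* (a) As in Lemma 3, the probability of outputs $(i,i')$ and view $(z,\tau)$ has the form $[\alpha_{i,\tau},\beta_{i',\tau}]_z$. Sum (6) over $\tau$ and use the inequality of arithmetic and geometric means. This gives
$$\sum_{z,\tau}\min\{P(0,0,z,\tau),P(1,1,z,\tau)\}\le\tfrac12\Pr[S_A\ne S_B].$$
If the error is $\eta$, the left side is at least $1/2-\eta$ and the right side is at most $\eta/2$. Hence $\eta\ge1/3$.

(b) Scale a violating quadruple so that $\alpha_0+\alpha_1\le1$ and $\beta_0+\beta_1\le1$. On a segment of $n$ uniform inputs, Alice draws label $i\in\{0,1\}$ with probability $\alpha_i(x)$, and a blank label otherwise. Bob does the same with $\beta_i(y)$.

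Let $p_{ii'}(z)$ be the probability of labels $(i,i')$ and observation $z$. Let $p_{ii'}$ be its sum over $z$, and put $P_i=p_{ii}(\cdot)/p_{ii}$. The violation says that
$$c_1:=\Big(\sum_z\sqrt{P_0(z)P_1(z)}\Big)^2>\frac{p_{01}p_{10}}{p_{00}p_{11}}=:c_2 .$$

Take $2s$ segments. Each party announces whether its labels form one of the words $(01)^s$ and $(10)^s$. Condition on two positive announcements, and let the bits $B_A,B_B$ identify the two parties' words. Then $\Pr[B_A\ne B_B]\le c_2^s$, so $H(B_A|B_B)=O(sc_2^s)$.

Given $B_A=B_B$, Oscar must distinguish $(P_0\otimes P_1)^{\otimes s}$ from $(P_1\otimes P_0)^{\otimes s}$ with equal priors. By symmetry, the optimal Chernoff parameter is $1/2$. Chernoff's theorem then gives him error probability $c_1^s2^{-o(s)}$. Hence $H(B_A|Z)>H(B_A|B_B)$ for large $s$, where $Z$ is his observation of these segments.

Independent copies of a triple satisfying this inequality yield keys at a positive rate with vanishing error [9]–[11]. ∎

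**Proposition 2.** Suppose that $W$ is output-simulatable or does not permit key agreement. Then every fixed-key $(\delta,\varepsilon)$-protocol for $t$ slots satisfies
$$\delta+\varepsilon\ge1-\sqrt{2\ln|\mathcal K|/t}.$$

*Proof.* The channel $\widetilde W$ satisfies (6) by Cauchy–Schwarz, because its $z$ determines $y$. With Lemma 4, we may therefore assume (6). We may also assume that $t$ is finite.

Oscar requests $m$ in every slot and listens. Let $O_j$ be his view of slot $j$. By the chain rule, some $j\le t$ has $I(K;O_j|O_{<j})\le(\ln|\mathcal K|)/t$, in nats.

In that slot he gives Alice a different message. He draws $K'$ from the posterior of $K$ given $O_{<j}$, and plays Alice with key $K'$ and message $m$.

Let $P_{kk'}$ now refer to slot $j$ alone, and let $D$ be the event that Bob outputs $m$. Apply (6) to the factors in (5) for each transcript in $D$, and sum. This gives
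$$
\begin{aligned}
\tfrac12\big(P_{kk'}(D)+P_{k'k}(D)\big)&\ge\sum_{\tau\in D}\sum_z\min\{P_{kk}(z,\tau),P_{k'k'}(z,\tau)\}\\
&\ge P_{kk}(D)-\Delta(k,k'),
\end{aligned}
$$
where $\Delta(k,k')=\mathrm{TV}(P_{O_j|K=k},P_{O_j|K=k'})$.

Given $O_{<j}$, the keys $K$ and $K'$ are independent and identically distributed. The triangle inequality and Pinsker's inequality give
$$E\Delta(K,K')\le\sqrt{2I(K;O_j|O_{<j})}.$$
Multiply the preceding bound by the indicator that all earlier outputs were $m$, which is a function of $O_{<j}$. Taking expectations shows that Oscar succeeds with probability at least $1-\delta-\sqrt{2\ln|\mathcal K|/t}$. ∎

## VI. Security Analysis

### A. Security Theorem

**Theorem 1.** Suppose $W$ has a certificate. For every $L\ge1$ and $0<\varepsilon\le1/4$, Protocol 1 is a one-way $(\varepsilon,\varepsilon)$-protocol for infinitely many slots. Its key has $2\log(1/\varepsilon)+O(\log\log(L/\varepsilon))$ bits, and slot $j$ uses $W$ at most $O(\log(jL/\varepsilon))$ times. The constants, including $A$, depend only on $W$ and the certificate.

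The protocol remains secure if Oscar may replace any subset of the units in a batch. In particular, when $n=1$ it is secure against a symbolwise adversary.

### B. Proof of Theorem 1

We first consider the following game on a single batch.

1. Oscar sees $Z_1,\ldots,Z_N$ and chooses actions $a_1,\ldots,a_N$.
2. A uniform seed $r$ is drawn. He receives $r$ and the pairs $(X_i,Y_i)$ for $i\in T_r$.
3. He chooses a word $w$ and receives the pairs $(X_i,Y_i)$ for $i\in S_{r,w}$.
4. He outputs a word $w'\ne w$ and values $x_i'$ for $i\in S_{r,w'}$.

Let $F$ be the mean of $f(X_i,a_i(Y_i))$ over $T_r$. Let $G$ be the mean of $g(x_i',a_i(Y_i))$ over $S_{r,w'}$. Oscar wins if $F\ge\mu_f-\kappa$ and $G\ge\mu_g-\kappa$.

**Lemma 5.** For some $c>0$ and all large $N$, Oscar wins with probability at most $2^{-cN}$.

*Proof.* Fix Oscar's coins, and let $(u,v)$ be the profile after step 1. Each of the following statements fails with exponentially small probability.

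(i) We have $\bar u+\bar v\le\mu_f+\mu_g-\gamma+\kappa$. This follows from (3) and Hoeffding's inequality for the independent bounded variables $\max_a\{u(Z_i,a)+v(Z_i,a)\}$.

(ii) The seed satisfies (4). This follows from Lemma 2, since $r$ is independent of the profile.

(iii) We have $F\le\bar u_{T_r}+\kappa$. Given $Z^N$ and $r$, the terms of $F$ are independent with means $u_i$.

(iv) The terms of $G$ at positions outside $T_r\cup S_{r,w}$ sum to at most $(N/q)(\bar v_{S_{r,w'}}+\kappa)$. Given everything Oscar has seen, the unrevealed pairs are still independent with laws $P_{XY|Z=Z_i}$. These terms are therefore independent with means at most $v_i$. There are at most $N/q$ of them, and all $v_i$ are nonnegative.

Suppose that all four statements hold. By (4), the number of revealed positions in $S_{r,w'}$ is at most
$$N/q'+2N/q^2\le3N/q^2\le\kappa N/q.$$
Hence $F\le\bar u+2\kappa$ and $G\le\bar v+3\kappa$. It follows that
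$$F+G\le\mu_f+\mu_g-\gamma+6\kappa<\mu_f+\mu_g-2\kappa,$$
so Oscar loses. ∎

*Proof of Theorem 1.* For the tag on $w_1$, use a field with $\lceil\log(2|w_1|/\varepsilon)\rceil$ bits. This gives the stated key length and forgery probability at most $\varepsilon/2$.

*Completeness.* In an undisturbed execution, $r_j$ and $w_{j+1}$ are independent of batch $j$. Each of the two checks on that batch fails with probability at most $e^{-2\kappa^2N_j/q'}$. For large $A$, the sum over all checks is at most $\varepsilon$.

*Altered records.* Consider the first slot $j$, if any, in which Bob accepts an altered record. The case $j=1$ has probability at most $\varepsilon/2$.

Suppose that $j\ge2$. Bob accepted the true record in slot $j-1$. So he holds the true seed $r_{j-1}$, and batch $j-1$ passed the $f$-check against Alice's true inputs. Oscar's actions on that batch were fixed before the seed was drawn. In slot $j$, he passes the $g$-check for a word other than $w_j$.

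A player of the game on batch $j-1$ can simulate this whole execution, drawing the key and all other batches himself. He stops if an earlier record is altered. Otherwise, everything Oscar sees before forging depends on batch $j-1$ only through values revealed in the game. This includes Bob's output in slot $j-1$. By Lemma 5, this case has probability at most $2^{-cN_{j-1}}$.

*Altered messages.* The message delivered in slot $j$ is fixed before $\lambda_j$ is drawn. By (1), a wrong message matches the true record with probability at most $L2^{-b_j}$.

Oscar therefore succeeds with probability at most
$$\varepsilon/2+\sum_{j\ge1}\big(2^{-cN_j}+L2^{-b_j}\big).$$
Since $N_j\ge A\log((j+1)L/\varepsilon)$, this is at most $\varepsilon$ for large $A$. ∎

## VII. Existence of Authentication Protocols

### A. General Protocols

**Theorem 2.** For every finite memoryless wiretap channel $W$, the following are equivalent.

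1. Some protocol, possibly interactive, authenticates infinitely many one-bit messages with $\delta+\varepsilon<1$.
2. $W$ is neither output-simulatable nor input-simulatable.
3. $W$ has a certificate.
4. For all $L$ and $0<\varepsilon\le1/4$, there is a one-way $(\varepsilon,\varepsilon)$-protocol for infinitely many $L$-bit messages, with the key length and channel use of Theorem 1.

*Proof.* Proposition 1 gives $1\Rightarrow2$. Theorem 1 gives $3\Rightarrow4$, and $4\Rightarrow1$ is immediate. It remains to prove $2\Rightarrow3$.

Apply Lemma 1 twice, with $\eta=1/5$. First, let $U$ be a uniform input and $V$ Bob's output. Since $W$ is not output-simulatable, we obtain a test whose acceptance indicator $f$ detects imitated outputs. Second, take a distribution on input blocks for which (2) has no solution. Let $U$ be Bob's output block and $V$ the input block. We obtain a test whose acceptance indicator $g$ detects imitated inputs.

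Form a unit from two independent parts, one for each test. Then $\mu_f+\mu_g\ge8/5$.

Let Oscar choose an action $a$ and an imitation $X'$ as functions of $Z$. Let $Y'$ be his replacement if he makes one, and a fixed word otherwise. In both cases,
$$f(X,a(Y))+g(X',a(Y))\le1+f(X,Y')+g(X',Y).$$
By Lemma 1, the right side has expectation at most $7/5$. So (3) holds with $\gamma=1/5$. ∎

### B. Fixed-Key Protocols

**Theorem 3.** For every finite memoryless wiretap channel $W$, the following are equivalent.

1. Some fixed-key protocol, possibly interactive, authenticates infinitely many one-bit messages with $\delta+\varepsilon<1$.
2. $W$ is not output-simulatable and permits key agreement.
3. For all $L$ and $0<\varepsilon\le1/4$, there is an interactive fixed-key $(\varepsilon,\varepsilon)$-protocol for infinitely many $L$-bit messages, with a key of $2\lceil\log(2L/\varepsilon)\rceil$ bits.

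If condition 2 fails, every fixed-key protocol for $t$ slots with $\delta+\varepsilon<1$ has $\ln|\mathcal K|\ge t(1-\delta-\varepsilon)^2/2$.

*Proof.* Proposition 2 gives $1\Rightarrow2$ and the final claim, and $3\Rightarrow1$ is immediate. We prove $2\Rightarrow3$.

Let $b=\lceil\log(2L/\varepsilon)\rceil$ and $\eta_j=\varepsilon2^{-j}/4$. By Lemma 4, there is a protocol $\Pi_j$ for a $b$-bit key with error at most $\eta_j$. It uses one initial block, followed by a discussion of some length $\ell\ge1$ bits. By Lemma 1, there is a test for imitated outputs on uniform inputs, with both errors at most $\eta_j/(2\ell)$.

**Protocol 2 (slot $j$).**

1. Alice sends a single block. It contains the block of $\Pi_j$ and $2\ell$ independent test segments, indexed by $[\ell]\times\{0,1\}$.
2. The parties run the discussion of $\Pi_j$. They obtain transcripts $\tau^A,\tau^B$ and keys $S_A,S_B$.
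3. For each $i\le\ell$, Bob sends what he received on segment $(i,\tau_i^B)$. Alice tests it against her segment $(i,\tau_i^A)$.
4. If all tests pass, Alice sends $(m_j,\psi_K(m_j)+S_A)$. Otherwise she sends a stop symbol. Bob outputs $m'$ if he receives a pair $(m',c')$ with $c'=\psi_K(m')+S_B$, and outputs $\perp$ otherwise.

The completeness error is at most $2\sum_j\eta_j\le\varepsilon$.

Call a slot *clean* if its block is not replaced and $\tau^A=\tau^B$. Suppose Alice's tests pass in a slot that is not clean. Then Oscar has passed the test on a segment whose true output was never revealed. For any fixed segment, such a submission is computed from his own observation of that segment and from independent data. A union bound over the $2\ell$ segments bounds this event by $\eta_j$. At that cost in total variation, we may make Alice stop in every slot that is not clean.

In a clean slot, $\Pi_j$ coincides with its undisturbed execution on the same block and coins. Consider the event that the slot is clean and the tests pass. This event, and Oscar's view before step 4 when it occurs, are determined by his view of the undisturbed execution and by data independent of that execution. At a further cost $\eta_j$, we may therefore replace $(S_A,S_B)$ on this event by two copies of a fresh uniform string.

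In the modified system, every encrypted tag is uniform and independent of $K$. If Alice's final pair is delivered unchanged, Bob outputs $m_j$ whatever $K$ is. Consider the first slot in which Alice stops or her final pair is changed. Before Bob's output in that slot, Oscar's view is independent of $K$.

If Alice stopped, then $(m',c',S_B)$ is independent of $K$, and Bob accepts with probability at most $2^{-b}$. If her pair $(m_j,c)$ was changed, acceptance requires $\psi_K(m')-\psi_K(m_j)=c'-c$. This is impossible if $m'=m_j$. Otherwise it has probability at most $L2^{-b}$, by (1).

So Oscar succeeds with probability at most $L2^{-b}+2\sum_j\eta_j\le\varepsilon$. ∎

## VIII. Case Study: Authentication over Intercept Channels

An *intercept channel* has a main channel $W_1$ and a miss probability $p\in(0,1)$. With probability $p$, independently of $(X,Y)$, Oscar receives $Z={?}$. Otherwise he receives $Z=(X,Y)$.

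### A. The Authentication Threshold

**Theorem 4.** An intercept channel satisfies the conditions of Theorem 2 if and only if
$$p>d:=\sum_y\min_xW_1(y|x).$$

*Proof.* The channel is output-simulatable exactly when $W_1(y|x)=(1-p)Q_1(y|x)+pQ_0(y)$ for some channel $Q_1$ and distribution $Q_0$. This is equivalent to $p\le d$. It remains to show that $p>d$ also rules out input-simulatability.

For each $y$, let $x(y)$ minimize $W_1(y|x)$. For each $y$ there is a $y'$ with
$$p\,W_1(y'|x(y))>W_1(y'|x(y')),$$
because the two sides sum over $y'$ to $p$ and $d$. The map $y\mapsto y'$ has a cycle $y_1,\ldots,y_\ell$. Take indices modulo $\ell$, put $x_i=x(y_i)$, and define
$$A_0=\prod_{i=1}^\ell W_1(y_i|x_i),\qquad A_1=\prod_{i=1}^\ell W_1(y_{i+1}|x_i).$$
Then $p^\ell A_1>A_0$.

For $n=s\ell$, let $\mathbf x_i=(x_{i+1},\ldots,x_{i+n})$ and $\mathbf y_i=(y_{i+1},\ldots,y_{i+n})$. Let $\alpha$ be the law of $\mathbf x_I$ for a uniform index $I$.

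Suppose that $Q$ satisfies (2). Then $Q(\cdot|?^n)$ is supported on these words, so $Q(\mathbf x_i|?^n)\ge1/\ell$ for some $i$. Evaluate (2) at $(x',y)=(\mathbf x_i,\mathbf y_i)$. Keeping only the term with $x=\mathbf x_{i-1}$ and $z={?^n}$ gives
$$\ell^{-2}(p^\ell A_1)^s\le A_0^s.$$
This is false for large $s$. ∎

### B. Intercept Channels without Key Agreement

**Lemma 6.** Let $W_1$ have positive entries, and put
$$\chi=\max_{x,x',y,y'}\sqrt{\frac{W_1(y|x)W_1(y'|x')}{W_1(y'|x)W_1(y|x')}}.$$
Suppose that
$$p\,\big(|\mathcal X||\mathcal Y|-1+(|\mathcal X|-1)(|\mathcal Y|-1)\chi\big)\le1.$$
Then the intercept channel satisfies (6) for all $n$ and all nonnegative functions.

*Proof.* Call $c=(x,y)$ a *cell*, and let $\mathsf E$ be Oscar's erasure channel on cells. We compare $\mathsf E$ with an auxiliary channel $J$ whose outputs are single cells and unordered pairs of distinct cells.

*The auxiliary channel.* Each of $c$ and $c'$ is sent to the pair $\{c,c'\}$ with probability $p$. Suppose that $c=(x,y)$ and $c'=(x',y')$ differ in both coordinates. Then each of $(x,y')$ and $(x',y)$ is also sent to $\{c,c'\}$, with probability
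$$p\sqrt{\frac{W_1(y|x)W_1(y'|x')}{W_1(y'|x)W_1(y|x')}}.$$
By hypothesis, these probabilities total at most one for each cell. With the remaining probability, the cell is sent to itself.

For each output $o$, the matrix $W_1(y|x)J(o|x,y)$ is supported on one row, on one column, or on a $2\times2$ submatrix with zero determinant. Hence
$$W_1(y|x)J(o|x,y)=a_o(x)b_o(y)\tag{7}$$
for nonnegative functions $a_o,b_o$.

*Comparison for one symbol.* For nonnegative measures $\mu,\nu$, put $B(\mu,\nu)=\sum_c\sqrt{\mu_c\nu_c}$. For a set $S$ of cells, put
$$G_\pm(S)=\sqrt{\mu(S)\nu(S)}\pm\sum_{c\in S}\sqrt{\mu_c\nu_c}.$$
Lagrange's identity gives
$$G_-(S)G_+(S)=\sum_{\{c,c'\}\subseteq S}\big(\sqrt{\mu_c\nu_{c'}}-\sqrt{\mu_{c'}\nu_c}\big)^2=\sum_{\{c,c'\}\subseteq S}G_-(\{c,c'\})\,G_+(\{c,c'\}).$$
We have $0\le G_-\le G_+$, and $G_+$ is monotone in $S$. It follows that $G_-(S)\le\sum_{\{c,c'\}\subseteq S}G_-(\{c,c'\})$. Therefore
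$$
\begin{aligned}
B(\mu\mathsf E,\nu\mathsf E)&=B(\mu,\nu)+p\,G_-(\mathcal X\times\mathcal Y)\\
&\le B(\mu,\nu)+p\sum_{\{c,c'\}}G_-(\{c,c'\})\\
&\le B(\mu J,\nu J).
\end{aligned}\tag{8}
$$
The last step uses superadditivity of the geometric mean. At the output $\{c,c'\}$, keep the contributions of $c$ and $c'$ together, and split off the contribution of each other cell.

*Comparison for blocks.* Inequality (8) holds for all nonnegative measures. We may thus replace $\mathsf E$ by $J$ one coordinate at a time, applying (8) for each fixed value of the other outputs. This gives
$$B(\mu\mathsf E^n,\nu\mathsf E^n)\le B(\mu J^n,\nu J^n).$$

Take $\mu(x,y)=\alpha_0(x)\beta_0(y)W_1^n(y|x)$ and $\nu(x,y)=\alpha_1(x)\beta_1(y)W_1^n(y|x)$. The left side is then the left side of (6).

The factorization (7) extends to blocks by taking products. Put $A_i(o)=\sum_x\alpha_i(x)a_o(x)$ and $B_i(o)=\sum_y\beta_i(y)b_o(y)$. By Cauchy–Schwarz, the right side is
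$$\sum_o\sqrt{A_0B_0A_1B_1}\le\sqrt{\sum_oA_0B_1\sum_oA_1B_0}=\sqrt{[\alpha_0,\beta_1][\alpha_1,\beta_0]}.\qquad∎$$

### C. The Separation

Let $\mathcal X=\mathcal Y=\mathbb Z_3$ and
$$W_1=\frac1{1+\theta+\theta^2}\begin{pmatrix}1&\theta&\theta^2\\ \theta^2&1&\theta\\ \theta&\theta^2&1\end{pmatrix}.$$

**Theorem 5.** Let $0<\theta\le72^{-2}$ and $6\theta^2\le p\le\theta^{3/2}/12$. For example, take $\theta=10^{-4}$ and $p=8\cdot10^{-8}$. Over the intercept channel with these parameters, the following hold.

(a) Every protocol for one secret bit has error at least $1/3$, however many channel uses and rounds of authenticated discussion it makes.

(b) A one-way protocol with a finite key authenticates infinitely many messages, with the parameters of Theorem 1. It is secure against a symbolwise adversary.

(c) Every fixed-key $(\delta,\varepsilon)$-protocol for $t$ slots has $\delta+\varepsilon\ge1-\sqrt{2\ln|\mathcal K|/t}$.

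*Proof.* The ratio under the square root in the definition of $\chi$ is a power $\theta^i$, where $|i|\le4$ and $i\equiv0\pmod3$. So $\chi\le\theta^{-3/2}$ and $p(8+4\chi)\le1$. Lemmas 6 and 4 give (a), and Proposition 2 gives (c).

For (b), take $n=1$, a uniform input, and
$$f(x,y)=g(x,y)=\mathbf 1[y-x\ne2].$$
Then $\mu_f+\mu_g>2-2\theta^2$.

Given $Z={?}$, each of $X$ and $Y$ is uniform. If Oscar replaces the output, then $u=2/3$. If he lets it through, then $v=2/3$. Hence
$$E\max_a\{u(Z,a)+v(Z,a)\}\le2-p/3\le2-2\theta^2<\mu_f+\mu_g.$$
This is a certificate with $n=1$, and Theorem 1 applies. ∎

**Remark.** Against a symbolwise adversary, the separation does not need physically correlated noise. Let Oscar observe only $X$, through an independent erasure channel with erasure probability $p$. The same certificate proves (b). Oscar can replace each symbol he hears by his own sample from $W_1(\cdot|X)$. This produces exactly the intercept channel, and it leaves the joint law of Alice's and Bob's views unchanged. So (a) and (c) hold against him as well.

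## IX. Conclusion

We have characterized the finite wiretap channels over which a finite key authenticates an infinite stream against packet replacement. When the key is the only secret carried between slots, the channel must permit key agreement. When the parties have memory, it is enough that Oscar can simulate neither the output nor the input. This can happen on a channel that cannot produce a single secret bit.

The results have limits. Protocol 1 relies on each packet being delivered before the next is sent, and it does not recover after a rejection. Its constants for the ternary example are far too large for practical use. Input-simulatability is a condition on all block lengths. For intercept channels, Theorem 4 shows that it can be dropped from the criterion, and we do not know whether this is true of every channel. An exact criterion against symbolwise adversaries also remains open.
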